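# The Value of Heavy Rows in One-sided Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

One-sided matrix completion asks for the Gram matrix $\frac1m X^TX$ of an $m\times d$ matrix of rank $r$, given a few random entries in each row. Cao, Liang, and Valiant showed that two entries per row give mean squared error $\tilde O(d/m)$ at fixed rank. How much better can one do when some rows are *heavy*, meaning that they reveal more than $r$ entries? For fixed $r\ge3$ and bounded matrices with incoherent left singular vectors, we show that the minimax error with $h$ heavy rows is
$$\frac dm\min\Big\{1,\Big(\frac dh\Big)^{1/r}\Big\}+\frac1m,$$
up to logarithms of $m/d$. In particular, exactly two entries per row give the rate $d/m$, while two entries per row *on average* give $(d/m)^{1+1/r}+1/m$. Without incoherence the gap remains polynomial, but the exponent drops to $1+\frac1{2r}+O(r^{-2})$.

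## 1 Introduction

When a tall low-rank matrix $X\in\mathbb R^{m\times d}$ reveals only a few entries per row, most of its rows cannot be completed. Cao et al. (2023) showed that the matrix of column similarities $\Theta^*=\frac1mX^TX$ can be recovered anyway. If $X$ has bounded entries and rank $r$, then two random entries per row determine $\Theta^*$ up to mean squared error $O(rd\log d/m)$.

Earlier analyses revealed each entry independently, so that a few rows receive many observations by chance. Cao et al. questioned how much recovery depends on these rows. They reduced independent sampling to their model, and they proposed $k$ entries per row and other sampling patterns as future work. Their reduction shows that heavy rows are not needed for the rate $d/m$. But how far below $d/m$ can heavy rows take us?

In this paper, we answer this question at fixed rank. For matrices with incoherent left singular vectors, $h\ge d$ heavy rows multiply the optimal error by $(d/h)^{1/r}$, down to a floor of $1/m$. The two sampling models therefore have polynomially different minimax rates, and the exponent of the gap depends on the rank.

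One might have expected a much larger gain. The observations are noiseless, each heavy row places an exact algebraic constraint on the rowspace, and $O(rd)$ well-placed constraints determine a generic rowspace (Pimentel-Alarcón et al., 2016). The obstacle is that all $r$ dimensions can live on a small block of columns. A heavy row constrains the block only if $r+1$ of its observations land there. Our lower bound hides a hard estimation problem in the largest block that escapes these constraints.

Our upper bound shows that nothing is worse than such a block. We fit a subspace exactly to the heavy rows and prove that it is correct outside a small unknown set of columns. This leaves few enough candidates for $\Theta^*$ that pairs of observations can choose among them. The argument needs no genericity, condition number, or incoherence of the right singular vectors.

Finally, we consider all bounded matrices of rank $r$, which is the class studied by Cao et al. Here a second obstacle appears: a direction carried by a small fraction of the rows. We show that it roughly halves the gain in the exponent, and that this much gain is always achievable.

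## 2 Main Result

**Notation**: we write $\|M\|_d=\|M\|_F/d$ for $M\in\mathbb R^{d\times d}$, and we set $n=m/d$ and $L=\log(en)$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on the parameters $r,\mu,\kappa$ below. We assume $m\ge d\ge d_0$ for such a constant $d_0$.

Each row $i$ independently draws a count $K_i$ from the known law of a random variable $K$, and reveals a uniformly random set of $K_i$ entries. The row is *heavy* if $K_i>r$. Let $\rho=\mathbb P(K>r)$, and let $h=\rho m$ be the expected number of heavy rows. We assume
$$\mathbb P(K\ge2)\ge1/\kappa,\qquad \mathbb E K^{r+1}\le\kappa,\qquad \mathbb E\big[K^{r+1}\mathbf 1\{K\ge r\}\big]\le\kappa\rho.\tag{1}$$
For $r\ge3$, this covers:

- exactly $k$ entries per row, for any fixed $k\ge2$ other than $r$;
- Bernoulli sampling, where each entry is revealed with probability $c/d$ for fixed $c>0$;
- any mixture of rows with $2$ and $r+1$ entries, with $\rho$ allowed to depend on $m$ and $d$.

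Let $\mathcal X$ be the set of matrices in $[-1,1]^{m\times d}$ of rank at most $r$. Let $\mathcal X_\mu\subseteq\mathcal X$ contain those with $\mu$-incoherent left singular vectors, meaning that
$$\|z\|_\infty^2\le\frac{\mu r}m\|z\|_2^2\quad\text{for all }z\in\operatorname{range}(X).\tag{2}$$
The minimax risk of a class $\mathcal X'$ is
$$R(\mathcal X')=\inf_{\hat\Theta}\sup_{X\in\mathcal X'}\mathbb E\|\hat\Theta-\Theta^*\|_d^2.$$
Bounding the squared entries by $\alpha$ instead of $1$ multiplies the risk by $\alpha^2$. We read $d/h$ as $\infty$ when $h=0$.

**Theorem 2.1 (Main result).** *Let $r\ge3$ and $\mu\ge8$, and assume (1). Then $\psi/L\lesssim R(\mathcal X_\mu)\lesssim L^2\psi$, where*
$$\psi=\frac dm\min\Big\{1,\Big(\frac dh\Big)^{1/r}\Big\}+\frac1m.$$

Without (2), we have the following bounds.

**Theorem 2.2 (Arbitrary bounded matrices).** *Let $r\ge3$ and assume (1). Then*
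$$R(\mathcal X)\lesssim L^2\Big(\frac dm\min\Big\{1,\Big(\frac{md}{h^2}\Big)^{1/(2r)}\Big\}+\frac1m\Big).$$
*If $r\ge6$, then also $R(\mathcal X)\gtrsim(d/m)^{1+1/(2r-6)}+1/m$.*

Substituting $h=0$ and $h\gtrsim m$, and using $\mathcal X_\mu\subseteq\mathcal X$, separates the sampling models.

**Corollary 2.3 (Two per row versus two on average).** *Let $r\ge3$, $\mu\ge8$, and $m\le d^{r+1}$. Up to constants and powers of $L$, the minimax risks are as follows.*

| Sampling | $R(\mathcal X_\mu)$ | $R(\mathcal X)$ |
|---|---|---|
| exactly $k$ per row, $2\le k<r$ | $d/m$ | $d/m$ |
| Bernoulli with fixed mean, or fixed $k>r$ | $(d/m)^{1+\frac1r}$ | between $(d/m)^{1+\frac1{\max(r,\,2r-6)}}$ and $(d/m)^{1+\frac1{2r}}$ |

### 2.1 Interpreting the bounds

We ignore logarithms in this discussion.

- **No heavy rows**: the dependence on $d/m$ in the theorem of Cao et al. cannot be improved for $r\ge3$.
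- **Few heavy rows**: the first $d$ heavy rows do not change the rate. Beyond that point, dividing the error over $\mathcal X_\mu$ by $t$ takes $t^rd$ heavy rows.
- **Bernoulli sampling**: reaching error $\epsilon\ge d^{-(r+1)}$ over $\mathcal X_\mu$ takes $d/\epsilon^{r/(r+1)}$ rows. Subsampling every row to two entries raises this to $d/\epsilon$.
- **Incoherence**: for $r\ge7$, the two classes have different exponents under Bernoulli sampling. With two entries per row, they have the same rate.

All of these statements hold the rank fixed. Under Bernoulli sampling $\rho$ decays factorially in $r$, so the gain at large rank requires very tall matrices.

## 3 Warmup: one block of columns

This section gives a heuristic derivation of the exponents. Suppose that $X$ vanishes outside a block of $qd$ columns, and that $X_{ia}=\langle u_i,v_a\rangle$ on the block for random unit vectors $v_a\in\mathbb R^r$.

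A given column of the block is observed together with another block column about $nq$ times. These pairs determine $v_a$ up to squared error $1/(nq)$. The block occupies a fraction $q^2$ of $\Theta^*$, so the resulting error is $q/n$. The adversary therefore wants $q$ to be large.

The same column is observed together with $r$ other block columns about $hq^r/d$ times. Each such row gives an exact equation for $v_a$, so the adversary needs $hq^r/d\lesssim1$. The best choice is $q=(d/h)^{1/r}$, which gives the rate in Theorem 2.1.

Now suppose that $h\approx m$ and that one of the $r$ directions is carried by only a fraction $p$ of the rows. This direction escapes the exact equations if $npq^r\lesssim1$. It can shift a fraction $q$ of the entries of $\Theta^*$ by about $p$, which matters at the scale $q/n$ when $p\gtrsim n^{-1/2}$. These conditions allow $q\approx n^{-1/(2r)}$, as in Theorem 2.2.

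## 4 Proof sketch

### 4.1 Upper bounds

Using half of the rows, we find column factors $\hat V$ that fit $r+1$ observations from each heavy row exactly. Let $\beta_i$ be the fraction of entries of the full row $i$ that $\hat V$ cannot fit. The proof has three parts.

(a) Section A.3 (exact fits generalize): $\frac1m\sum_i\beta_i^r\lesssim dL/h$.

(b) Section A.4 (exceptional columns): the errors of all rows with $\beta_i\le q$ lie in a single set of $2rqd$ columns.

(c) Section A.5 (selection): the remaining candidates for $\Theta^*$ have metric entropy about $qdL$. Least squares on the other half of the rows then has error about $qdL/m$.

The power $r$ in (a) is what makes the bound sharp. A direct argument gives $r+1$, one factor for each observation. We save a factor by restricting to the set $B$ of nonzero fitted column factors. The first observation only has to land in $B$, and its probability $|B|/d$ cancels against the $r|B|$ parameters being fitted.

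### 4.2 Lower bounds

We perturb each block column by a distance $\delta$ and show that the data cannot detect the perturbation. The warmup overlooks one difficulty. Even $r$ observations act like an exact equation when their column factors are within $\delta$ of being dependent, which happens with probability about $\delta$. Such rows contribute $\delta$ rather than $\delta^2$ to the squared Hellinger distance. Section A.7 shows that this is affordable when $2r-3\ge r$, which is why we assume $r\ge3$. Section A.8 handles the same difficulty for rare rows by giving their extra direction a small amplitude.

## 5 Related Work

**One-sided completion and subspace estimation.** The closest work is Cao et al. (2023), whose target, loss, and class $\mathcal X$ we adopt. Zhang et al. (2026) treat Bernoulli sampling with constant mean under an incoherent mixture model, and their squared error also decays like $d/m$. Montanari and Sun (2018) and Cai et al. (2021) analyze spectral methods for unbalanced matrices. These estimators use only products of pairs of entries, whereas ours also uses the exact constraints in heavy rows.

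**Lower bounds.** Cai et al. (2021) prove lower bounds that vanish with the noise level, along with a threshold for consistency. Lounici (2014) proves a lower bound for covariance estimation with missing data, which at fixed rank corresponds to our $1/m$ term. Block constructions are standard in exact completion, where they hide a sign in entries that the mask misses (Candès and Tao, 2010; Hariri, 2026). Our block columns can each be observed many times, and what is scarce is joint observations of $r+1$ of them. The testing reduction is Assouad's (see Tsybakov, 2009).

**Completion without incoherence.** Viewing $r+1$ entries as one constraint on a subspace is the basis of Pimentel-Alarcón et al. (2016), who study generic matrices. Kelner et al. (2023) complete most rows and columns of an arbitrary low-rank matrix and repair the rest under regularity assumptions, using a growing number of entries per row. Our estimator has a similar two-step shape. We also use sign-pattern counting as in Srebro et al. (2004), a rank-growing argument like that of Krauthgamer and Sasson (2003), and least squares against an unbiased matrix as in Koltchinskii et al. (2011). To our knowledge, the rank-dependent exponents and the separation between the sampling models are new.

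## 6 Conclusion and Future Directions

Heavy rows improve one-sided completion by a polynomial factor, which we determine up to logarithms for $\mathcal X_\mu$. Three questions remain open. The first is the exact exponent for $\mathcal X$, where our denominators range from $2r-6$ to $2r$. The second is the case of exactly $r$ entries per row, which (1) excludes. The third is whether the faster rates can be reached in polynomial time, since our estimator uses exhaustive search.

## A Proofs

### A.1 Notation

- $x_i\in\mathbb R^d$ is row $i$ of $X$, and $\hat v_a\in\mathbb R^r$ is row $a$ of $\hat V\in\mathbb R^{d\times r}$.
- $Q=[-1,1]^r$, and $\mathbb R^A$ is the space of vectors supported on $A\subseteq[d]$.
- $\langle M,N\rangle_d=\operatorname{tr}(M^TN)/d^2$, and $E_{ab}$ is the matrix unit at $(a,b)$.
- A tuple $S$ of columns *rejects* $x\in\mathbb R^d$ if no $u\in Q$ satisfies $\langle u,\hat v_a\rangle=x_a$ for all $a\in S$.
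- $\beta_B(x)=\min_{u\in Q}\frac1d|\{a\in B:x_a\ne\langle u,\hat v_a\rangle\}|$, and $\beta_i=\beta_{[d]}(x_i)$.
- $P_A$ is the orthogonal projection onto $W_A=\operatorname{range}(\hat V)+\mathbb R^A$.

### A.2 The estimator

A row with at least $j$ observations lets us simulate a uniform tuple in $[d]^j$ together with its entries. Draw an independent uniform tuple, keep only its pattern of equalities, and fill that pattern with distinct revealed columns chosen at random.

Split the rows into $I_1$ and $I_2$ by independent fair coins. Extract a uniform $S_i\in[d]^{r+1}$ from each heavy row in $I_1$, and a uniform $(a_i,b_i)\in[d]^2$ from each row in $I_2$ with $K_i\ge2$. Given parameters $q,\varepsilon\in[1/n,1]$, proceed as follows.

1. Choose $\hat V\in[-1,1]^{d\times r}$ such that no $S_i$ rejects its row $x_i$.
2. Let $\mathcal C$ be the set of positive semidefinite $M\in[-1,1]^{d\times d}$ of rank at most $r$ such that $\|(I-P_A)M\|_d\le\varepsilon$ for some $A$ with $|A|\le2rqd$. Let $\mathcal N\subseteq\mathcal C$ be a maximal set with pairwise distances greater than $6\varepsilon$ in $\|\cdot\|_d$.
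3. Output $\hat\Theta\in\arg\min_{M\in\mathcal N}\|Y-M\|_d$, where
$$Y=\frac{2d^2}{m\,\mathbb P(K\ge2)}\sum_{i\in I_2:\,K_i\ge2}X_{ia_i}X_{ib_i}E_{a_ib_i}.$$

Step 1 is always feasible. Take a basis of columns of $X$ that spans the largest volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. After padding with zeros, $X=UV^T$ with all entries of $U$ and $V$ in $[-1,1]$, so $V$ is a valid choice. All sets above are semialgebraic, so the choices can be made measurably.

### A.3 Exact fits generalize

**Lemma A.1.** *Fix $\hat V$ and $x$, and let $B=\{a:\hat v_a\ne0\}$. For uniform $S\in[d]^{r+1}$,*
$$\mathbb P\big(S\in B^{r+1}\text{ and }S\text{ rejects }x\big)\ge\frac{|B|}d\,\beta_B(x)^r.$$

*Proof.* Call a tuple of elements of $B$ *good* if it rejects $x$ or its vectors $\hat v_a$ are linearly independent. All $|B|$ tuples of length one are good, and a good tuple of length $r+1$ must reject $x$. It suffices to show that every good tuple has at least $d\beta_B(x)$ good extensions by one element.

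If the tuple rejects $x$, then all $|B|\ge d\beta_B(x)$ extensions are good. Otherwise its vectors are independent and some $u\in Q$ fits it. At least $d\beta_B(x)$ columns $a\in B$ have $x_a\ne\langle u,\hat v_a\rangle$. For each one, if $\hat v_a$ lies outside the span of the tuple, then the extension is independent. If $\hat v_a$ lies in the span, then every $u'$ fitting the tuple has $\langle u',\hat v_a\rangle=\langle u,\hat v_a\rangle\ne x_a$, so the extension rejects $x$. ∎

**Lemma A.2.** *Let $h>0$. There is a constant $C_1\ge1$ such that, with probability at least $1-n^{-2}$,*
$$\frac1m\sum_{i=1}^m\beta_i^r\le\eta:=\frac{C_1dL}h.\tag{3}$$

*Proof.* **Double sampling**: we first recall the Vapnik–Chervonenkis argument, which does not need identical distributions. Let $O_1,\dots,O_m$ be independent, let $\mathcal F$ be a class of $\{0,1\}$-valued functions that labels any $2m$ points in at most $N$ ways, and let $\lambda\ge8$. Then
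$$\mathbb P\Big(\exists f\in\mathcal F:\ \sum_if(O_i)=0,\ \sum_i\mathbb Ef(O_i)\ge\lambda\Big)\le2N\,2^{-\lambda/2}.\tag{4}$$
Indeed, by Chebyshev's inequality, such an $f$ equals $1$ on at least $\lambda/2$ points of an independent copy $(O_i')$ with probability at least $1/2$. Now swap each pair $O_i,O_i'$ by a fair coin. A fixed labeling with at least $\lambda/2$ ones puts all of them in the copy with probability at most $2^{-\lambda/2}$. A union bound over labelings gives (4).

We take $O_i=(x_i,S_i)$ if $i\in I_1$ is heavy, which has probability $\rho/2$. Otherwise $O_i$ is a null symbol on which every function vanishes.

**Counting labelings**: fix a set $B$ of size $t\ge d/n$. Consider the indicators of the event in Lemma A.1, for this fixed $B$, as the $rt$ entries of $(\hat v_a)_{a\in B}$ vary. By the Tarski–Seidenberg theorem, rejection of a given $x$ by a given $S$ is determined by the signs of a family of polynomials in these entries, whose number and degrees depend only on $r$.

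Any $J$ polynomials of degree at most $D$ in $p\le J$ variables have at most $(50DJ/p)^p$ sign patterns in $\{-,0,+\}^J$ (Matoušek, 2002, Theorem 6.2.1). Since $m/t\le n^2$, we get $N\le(Cm/t)^{rt}\le e^{C'tL}$. There are at most $(ed/t)^t\le e^{tL}$ sets of size $t$. So for $\lambda=C''tL$ with $C''$ large, the probabilities in (4) sum over all such $B$ to at most $\sum_{t\ge1}e^{-4tL}\le n^{-2}/2$.

**Nonzero columns**: now let $B=\{a:\hat v_a\ne0\}$ for the fitted $\hat V$. No $S_i$ rejects $x_i$. If $|B|\ge d/n$, then outside the failure event Lemma A.1 gives
$$\frac\rho2\cdot\frac{|B|}d\sum_i\beta_B(x_i)^r\le C''|B|L.$$
Hence $\frac1m\sum_i\beta_B(x_i)^r\lesssim dL/h$. If $|B|<d/n$, the same bound holds because $\beta_B\le1/n\le d/h$.

**Zero columns**: for $Z\subseteq[d]$, consider the indicator that the first element $a$ of $S$ lies in $Z$ and has $x_a\ne0$. Apply (4) to these $2^d$ functions with $\lambda=C''dL$. For $Z=B^c$ the indicator vanishes on the sample, and its expectations sum to $\frac\rho2\sum_i\beta_{B^c}(x_i)$. So $\frac1m\sum_i\beta_{B^c}(x_i)\lesssim dL/h$, except with probability $n^{-2}/2$.

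Finally, $\beta_i=\beta_B(x_i)+\beta_{B^c}(x_i)$, so $\beta_i^r\le2^r\big(\beta_B(x_i)^r+\beta_{B^c}(x_i)\big)$. ∎

### A.4 Exceptional columns

**Lemma A.3.** *Suppose that $X\in\mathcal X$ and that (3) holds. For each $q\in(0,1]$, there is a set $A$ with $|A|\le2rqd$ such that:*

*(a) $\|(I-P_A)\Theta^*\|_d\le(r+1)\eta\,q^{1/2-r}$;*

*(b) if $X\in\mathcal X_\mu$ and $q^r>\mu r\eta$, then $(I-P_A)\Theta^*=0$.*

*Proof.* Let $W$ be the sum of the rowspace of $X$ and $\operatorname{range}(\hat V)$. Start with $A=\emptyset$. While some vector in $W$ has between $1$ and $qd$ nonzero coordinates outside $A$, add those coordinates to $A$. Each step lowers the dimension of the restriction of $W$ to $A^c$, so there are at most $2r$ steps.

Let $u\in Q$ attain $\beta_i$. The vector $x_i-\hat Vu\in W$ has $\beta_id$ nonzero coordinates. If $\beta_i\le q$, none of them can lie outside $A$, so $x_i\in W_A$.

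For (a), the coordinates of $x_i-\hat Vu$ are at most $r+1$ in magnitude, and $\|x_i\|_2\le\sqrt d$. So when $\beta_i>q$,
$$\|(I-P_A)x_ix_i^T\|_d\le(r+1)\sqrt{\beta_i}\le(r+1)q^{1/2-r}\beta_i^r.$$
The other rows contribute zero, and averaging over $i$ gives (a).

For (b), at most $m\eta/q^r<m/(\mu r)$ rows have $\beta_i>q$. So for $y\perp W_A$, the vector $Xy$ has fewer than $m/(\mu r)$ nonzero entries. By (2) it must be zero. Hence every row of $X$ lies in $W_A$. ∎

### A.5 Selection

**Lemma A.4.** *For every $X\in\mathcal X$, the estimator satisfies*
$$\mathbb E\|\hat\Theta-\Theta^*\|_d^2\lesssim\varepsilon^2+\frac{(qd+1)L}m+\mathbb P(\Theta^*\notin\mathcal C).$$

*Proof.* **Size of the net**: let $D=\min\{d,\lceil2rqd\rceil\}\ge d/n$. There are at most $(ed/D)^D\le e^{DL}$ admissible sets $A$. If $A$ witnesses $M\in\mathcal C$, then $\|M-P_AMP_A\|_d\le2\varepsilon$ because $M$ is symmetric.

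Since $\operatorname{tr}M\le d$, we can write $P_AMP_A=dFF^T$, where $\|F\|_F\le1$ and the $r$ columns of $F$ lie in $W_A$. Such matrices $F$ have an $\varepsilon/2$-net of size at most $(5/\varepsilon)^{r(D+r)}$, and $\|dFF^T-dF'F'^T\|_d\le2\|F-F'\|_F$. So $\mathcal C$ is covered by $e^{DL}(5n)^{r(D+r)}$ balls of radius $3\varepsilon$. Each contains at most one point of $\mathcal N$, so $\log|\mathcal N|\lesssim(qd+1)L$.

**Least squares**: condition on the split and on all data from $I_1$. Then $Y$ has mean $\Theta'=\frac2m\sum_{i\in I_2}x_ix_i^T$. Let $M^*\in\mathcal N$ be closest to $\Theta^*$. Optimality of $\hat\Theta$ gives
$$\|\hat\Theta-\Theta'\|_d^2\le\|M^*-\Theta'\|_d^2+2\langle Y-\Theta',\hat\Theta-M^*\rangle_d.$$
For fixed $M\in\mathcal N$, the quantity $\langle Y,M-M^*\rangle_d$ is a sum of independent terms. Each has magnitude at most $4\kappa/m$, and their total variance is at most $4\kappa\|M-M^*\|_d^2/m$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$, all $M\in\mathcal N$ satisfy
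$$\langle Y-\Theta',M-M^*\rangle_d\lesssim\|M-M^*\|_d\sqrt{\frac{t+\log|\mathcal N|}m}+\frac{t+\log|\mathcal N|}m.$$
Substituting $M=\hat\Theta$ and using the triangle and AM–GM inequalities, we get
$$\|\hat\Theta-\Theta^*\|_d^2\lesssim\|M^*-\Theta^*\|_d^2+\|\Theta'-\Theta^*\|_d^2+\frac{t+\log|\mathcal N|}m.$$
The first term is at most $36\varepsilon^2$ when $\Theta^*\in\mathcal C$, and at most $4$ otherwise. The second has expectation at most $1/m$ over the split. Integrating over $t$ finishes the proof. ∎

### A.6 Tools for the lower bounds

**Lemma A.5.** *$R(\mathcal X)\ge R(\mathcal X_\mu)\gtrsim1/m$.*

*Proof.* Fix $B$ of size $\lfloor d/(2\kappa)\rfloor$ and let $X=z\mathbf 1_B^T$, with the $z_i$ independent and uniform on $\{1/2,1\}$. Then $X\in\mathcal X_\mu$, and $\Theta^*$ equals $\frac1m\sum_iz_i^2$ on $B\times B$. Since $\mathbb EK\le\kappa$, each row misses $B$ with probability at least $1/2$. The expected posterior variance of $\frac1m\sum_iz_i^2$ is therefore at least $9/(128m)$. Multiplying by $(|B|/d)^2\gtrsim1$ gives the claim. ∎

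Both remaining constructions have the following form. A block $B$ of $qd$ columns carries independent uniform signs $\omega_a$. Given $\omega$ and some independent auxiliary vectors, the rows are i.i.d. in $[-1,1]^d$ with second moment matrix $\Sigma_\omega$. Let $\omega^a$ be $\omega$ with the sign at $a$ flipped, and define
$$G_a=\sum_{b=1}^d(\Sigma_\omega-\Sigma_{\omega^a})_{ab}^2.$$
Let $H_a$ be the Hellinger distance between the laws of the data under $\omega$ and $\omega^a$, given the auxiliary vectors. We use the convention $H^2=\int(\sqrt f-\sqrt{f'})^2$, so that $H^2/2\le\mathrm{TV}\le H$.

**Lemma A.6.** *Let $\mathcal X'$ be $\mathcal X$ or $\mathcal X_\mu$. If $\mathbb P(X\notin\mathcal X')\lesssim1/m$, then*
$$R(\mathcal X')\gtrsim\frac1{d^2}\sum_{a\in B}\mathbb E\big[G_a(1-H_a)_+\big].$$

*Proof.* We may clip the entries of $\hat\Theta$ to $[-1,1]$. Since $\mathbb E\|\Theta^*-\Sigma_\omega\|_d^2\le1/m$, Lemma A.5 gives
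$$\inf_{\hat\Theta}\mathbb E\|\hat\Theta-\Sigma_\omega\|_d^2\le2R(\mathcal X')+8\,\mathbb P(X\notin\mathcal X')+2/m\lesssim R(\mathcal X').$$
Condition on the auxiliary vectors and on all signs except $\omega_a$. The squared distances from row $a$ of $\hat\Theta$ to its two possible targets sum to at least $G_a/2$. So the expected squared error in that row is at least $G_a(1-\mathrm{TV})/4\ge G_a(1-H_a)_+/4$. Now sum over $a$. ∎

**Counting informative rows**: let $w_j$ be the expected number of rows that reveal $a$ and at least $j-1$ other columns of $B$. Given $K$, any $j$ distinct columns are all revealed with probability at most $(K/d)^j\mathbf 1\{K\ge j\}$. Therefore
$$w_j\le nq^{j-1}\,\mathbb E\big[K^j\mathbf 1\{K\ge j\}\big].\tag{5}$$
Columns outside $B$ will be constant. Let $e_j$ be the expected squared Hellinger distance for one row that reveals exactly $j$ columns of $B$, including $a$. The mask is independent of $X$, rows that miss $a$ contribute nothing, and $H^2$ is subadditive over independent rows. So for any $J$,
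$$\mathbb EH_a^2\le\sum_{j<J}w_je_j+w_J\max_{j\ge J}e_j.\tag{6}$$

**Near dependence**: let $\theta$ be the distance from a uniform unit vector in $\mathbb R^s$, $s\le r$, to a fixed subspace of codimension $\ell\ge1$. Then $\theta^2$ has the $\mathrm{Beta}(\frac\ell2,\frac{s-\ell}2)$ distribution, or equals $1$ if $\ell=s$. Hence $\mathbb P(\theta\le t)\lesssim t^\ell$. For any $\theta$ with this tail bound and any $\delta\in(0,1]$, integration gives
$$\mathbb E\min\{1,\delta^2/\theta^2\}\lesssim\begin{cases}\delta&\ell=1,\\ \delta^2\log(e/\delta)&\ell=2,\\ \delta^2&\ell\ge3.\end{cases}\tag{7}$$

### A.7 A hidden block

**Lemma A.7.** *Let $r\ge3$ and $q_0=\min\{1,(\rho n)^{-1/r}\}$. Then $R(\mathcal X_\mu)\gtrsim q_0/(nL)$.*

*Proof.* **Construction**: take $|B|=\lfloor cq_0d\rfloor$ for a small constant $c\in(0,1)$, so that $q\le cq_0$. If $|B|\le1$, then $q_0/n\lesssim1/m$ and Lemma A.5 suffices. Otherwise set $\delta^2=1/(nq_0L)$. Since $n^{-1/r}\le q_0\le1$, we have $\delta\le1$ and $\log(e/\delta)\lesssim L$.

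For each $a\in B$, let $(v_a^+,v_a^-)$ be an independent uniformly random rotation of a fixed pair of unit vectors in $\mathbb R^r$ at distance $\delta$. These are the auxiliary vectors, and we write $v_a=v_a^{\omega_a}$. Draw the $u_i$ i.i.d. from a density $g^2$, where $g\ge0$ is smooth, radial, and supported in $\{1/2\le\|u\|_2\le1\}$. Set $X_{ia}=\langle u_i,v_a\rangle$ for $a\in B$, and $X_{ia}=0$ otherwise.

We have $\mathbb Eu_iu_i^T=\sigma^2I$ with $\sigma^2\ge1/(4r)$. By Chebyshev's inequality, $\frac1m\sum_iu_iu_i^T\succeq I/(8r)$ except with probability $\lesssim1/m$. On this event, every $z=(\langle u_i,y\rangle)_i$ satisfies $\|z\|_\infty^2\le\|y\|_2^2\le\frac{8r}m\|z\|_2^2$, so $X\in\mathcal X_\mu$.

**Information in one row**: rotation invariance gives $e_1=0$. For $2\le j\le r$, let $\theta$ be the distance from $v_a^+$ to the span of the other $j-1$ revealed vectors. Choose $y$ orthogonal to that span with $\langle y,v_a^+\rangle=1$ and $\|y\|_2=1/\theta$, and set
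$$T=I+y(v_a^--v_a^+)^T.$$
Then $\langle Tu,v_a^+\rangle=\langle u,v_a^-\rangle$, while $\langle Tu,v_b\rangle=\langle u,v_b\rangle$ for the other revealed columns $b$. By data processing, the Hellinger distance for this row is at most that between the laws of $u$ and $Tu$.

The square root of the density of $Tu$ is $|\det T|^{-1/2}g(T^{-1}\cdot)$. Because $g$ is smooth with compact support, this is a Lipschitz map of $T$ into $L^2$ on $\{\|T-I\|_{\rm op}\le1/2\}$. Since $\|T-I\|_{\rm op}=\delta/\theta$, the squared Hellinger distance is $\lesssim\min\{1,\delta^2/\theta^2\}$. Applying (7) with $\ell=r-j+1$ gives
$$e_j\lesssim\delta^2L\quad(2\le j<r),\qquad e_r\lesssim\delta.$$
For $j>r$ we use $e_j\le2$.

**Total information**: by (1), (5), and (6) with $J=r+1$,
$$\mathbb EH_a^2\lesssim nq\delta^2L+\rho nq^{r-1}\delta+\rho nq^r.$$
The first and third terms are at most $c$. Since $2r-3\ge r$ and $\rho\le1$, the second is at most
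$$c\,(\rho^2nq_0^{2r-3})^{1/2}\le c\,(\rho nq_0^r)^{1/2}\le c.$$
We can therefore fix $c$ so that $\mathbb EH_a\le1/(2r)$.

**Separation**: we have $G_a=\sigma^4\sum_{b\in B\setminus\{a\}}\langle v_a^+-v_a^-,v_b\rangle^2$. With $\bar G=\sigma^4(|B|-1)\delta^2$, this gives $G_a\le\bar G$ and $\mathbb EG_a=\bar G/r$. Hence $\mathbb E[G_a(1-H_a)]\ge\bar G/(2r)$. Lemma A.6 now yields $R(\mathcal X_\mu)\gtrsim q_0^2\delta^2=q_0/(nL)$. ∎

### A.8 Rare rows

**Lemma A.8.** *Let $r\ge6$. Then $R(\mathcal X)\gtrsim n^{-1-1/(2r-6)}$.*

*Proof.* **Construction**: for a small constant $c\le1/2$, set
$$s=r-2,\qquad\delta=c\,n^{-1/(2r-6)},\qquad p=\delta^{s-2},\qquad|B|=\lfloor\delta d\rfloor.$$
If $B$ is empty, then $\delta/n\le1/m$ and Lemma A.5 suffices. Otherwise let the auxiliary vectors $(v_a)_{a\in B}$ be independent uniform unit vectors in $\mathbb R^s$.

Let $f_0$ be the uniform density on the unit ball of $\mathbb R^s$, and let $f_1$ be a smooth radial density supported in the ball of radius $1/2$. Each row draws $\xi_i\sim\mathrm{Bernoulli}(p)$ and then $u_i\sim f_{\xi_i}$. Set
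$$X_{ia}=\tfrac12\big(\langle u_i,v_a\rangle+\xi_i\delta\omega_a\big)\quad(a\in B),\qquad X_{ib}=1\quad(b\notin B).$$
The rank is at most $s+2=r$, so $X\in\mathcal X$. For $a\in B$ and $b\notin B$ we have $(\Sigma_\omega)_{ab}=p\delta\omega_a/2$. Therefore $G_a\ge dp^2\delta^2/2$.

**Information in one row**: rows with $\xi_i=0$ do not depend on $\omega$, so the squared Hellinger distance is always at most $2p$. Suppose that the revealed part $S$ of $B$ has size $j\le s$. Let $V_S\in\mathbb R^{j\times s}$ have rows $(v_b)_{b\in S}$, and let $\theta$ be its $j$th singular value, which is almost surely positive. The revealed entries are
$$\tfrac12V_S(u_i+\xi_iz),\qquad z=\delta V_S^\dagger\omega_S,\qquad\|z\|_2\le\sqrt r\,\delta/\theta.$$
The vector $u_i+\xi_iz$ has density $\phi_z=(1-p)f_0+pf_1(\cdot-z)$. Let $z'$ be the shift under $\omega^a$. If $\theta\ge2\sqrt r\,\delta$, then $\phi_z$ and $\phi_{z'}$ are both supported on the unit ball and are $\gtrsim1$ there. By data processing, the squared Hellinger distance is then at most
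$$\int\frac{(\phi_z-\phi_{z'})^2}{\phi_z+\phi_{z'}}\lesssim p^2\|z-z'\|_2^2\lesssim p^2\delta^2/\theta^2.$$

Let $\theta_b$ be the distance from $v_b$ to the span of the other rows of $V_S$. Then $\theta^{-2}\le\operatorname{tr}\big((V_SV_S^T)^{-1}\big)=\sum_{b\in S}\theta_b^{-2}$, so a union bound gives $\mathbb P(\theta\le t)\lesssim t^{s-j+1}$. Using (7) and $s\ge3$, we obtain
$$e_1\lesssim p\delta^s+p^2\delta^2,\qquad e_j\lesssim p\delta^{s-j+1}+p^2\delta\quad(2\le j\le s),\qquad e_j\le2p\quad(j>s).$$

**Total information**: since $q\le\delta$, (1) and (5) give $w_j\lesssim n\delta^{j-1}$ for $j\le s+1$. By (6) with $J=s+1$,
$$\mathbb EH_a^2\lesssim n(p\delta^s+p^2\delta^2)=2n\delta^{2r-6}=2c^{2r-6}.$$
Fix $c$ so that $\mathbb EH_a\le1/2$. Lemma A.6 gives $R(\mathcal X)\gtrsim\delta\cdot p^2\delta^2=\delta^{2r-5}\gtrsim n^{-1-1/(2r-6)}$. ∎

### A.9 Proof of theorems

The lower bound in Theorem 2.1 follows from Lemmas A.5 and A.7, since $\rho n=h/d$. The lower bound in Theorem 2.2 follows from Lemmas A.5 and A.8.

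For the upper bounds, take $\eta$ from (3), with $\eta=\infty$ if $h=0$, and run the estimator with the following parameters:
$$\text{Theorem 2.1:}\qquad q=\min\big\{1,(2\mu r\eta)^{1/r}\big\},\qquad\varepsilon=1/n;$$
$$\text{Theorem 2.2:}\qquad q=\min\big\{1,\big((r+1)^2n\eta^2\big)^{1/(2r)}\big\},\qquad\varepsilon=\sqrt{q/n}.$$
Because $\eta\ge1/n$, both choices have $q,\varepsilon\in[1/n,1]$ and $n^{-2}\le\varepsilon^2\le q/n$.

If $q=1$, then $A=[d]$ is admissible, so $\Theta^*\in\mathcal C$ always. If $q<1$, then $\Theta^*\in\mathcal C$ whenever (3) holds. This follows from Lemma A.3(b) for the first choice, and from Lemma A.3(a) for the second, where $(r+1)\eta q^{1/2-r}=\varepsilon$. So Lemma A.2 gives $\mathbb P(\Theta^*\notin\mathcal C)\le n^{-2}$, and Lemma A.4 gives
$$\mathbb E\|\hat\Theta-\Theta^*\|_d^2\lesssim\frac{(qd+1)L}m.$$
The first choice has $q\lesssim L\min\{1,(d/h)^{1/r}\}$, and the second has $q\lesssim L\min\{1,(md/h^2)^{1/(2r)}\}$. This proves both theorems. ∎
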